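\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Int}{Int}
\newcommand{\dd}{\mathrm d}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}_{\mathbb{XX}}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\QBIC}{\mathrm{QBIC}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\title[A short proof for the QBIC of SEM]{A short proof of the QBIC theorems of SEM for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

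\begin{document}
\begin{abstract}
Kusano and Uchida expanded the marginal quasi-log likelihood of structural equation modeling (SEM) for diffusion processes, and proved that the two resulting quasi-Bayesian information criteria are consistent. We derive the expansion and both consistency theorems from one elementary inequality, which holds on the whole parameter space of every candidate model. The proof is self-contained. It needs no large deviation inequality, no central limit theorem, no third derivatives and no splitting of the integral. It also shows that the candidate models need not be nested.
\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the choice among structural equation models whose latent variables are diffusion processes, in the setting of Kusano and Uchida \cite{KU}. We begin with the true model. Two observable processes, of dimensions $p_1$ and $p_2$, are linked to latent processes by
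\begin{align*}
    \XX_{1,t}=\mathbf{\Lambda}_{x_1}\xi_t+\delta_t,\qquad
    \XX_{2,t}=\mathbf{\Lambda}_{x_2}\eta_t+\varepsilon_t,\qquad
    \eta_t=\mathbf{B}\eta_t+\mathbf{\Gamma}\xi_t+\zeta_t.
\end{align*}
The common factors $\xi_t$ and $\eta_t$ have dimensions $k_1$ and $k_2$, the loading matrices are constant, and $\mathbf{\Psi}=\mathbb{I}_{k_2}-\mathbf{B}$ is invertible, where $\mathbb{I}_k$ is the $k\times k$ identity matrix. The processes $(V_1,V_2,V_3,V_4)=(\xi,\delta,\varepsilon,\zeta)$ solve
\begin{align}
    \dd V_{j,t}=B_j(V_{j,t})\dd t+\mathbf{S}_j\dd W_{j,t},\quad V_{j,0}=c_j\qquad(j=1,\dots,4),\label{sde}
\end{align}
with independent standard Wiener processes $W_j$ and constant matrices $\mathbf{S}_j$. The matrices $\mathbf{S}_2\mathbf{S}_2^{\top}$ and $\mathbf{S}_3\mathbf{S}_3^{\top}$ are positive definite. Stack the $\XX_{j,t}$, the $V_{j,t}$ and the $W_{j,t}$ into vectors $\XX_t$, $V_t$ and $W_t$, and let $\mathbf{S}$ be block diagonal with blocks $\mathbf{S}_1,\dots,\mathbf{S}_4$. Eliminating $\eta_t$ gives
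\begin{align}
    \XX_t=\mathbf{A}V_t,\qquad
    \mathbf{A}=\begin{pmatrix}
    \mathbf{\Lambda}_{x_1} & \mathbb{I}_{p_1} & 0 & 0\\
    \mathbf{\Lambda}_{x_2}\mathbf{\Psi}^{-1}\mathbf{\Gamma} & 0 & \mathbb{I}_{p_2} & \mathbf{\Lambda}_{x_2}\mathbf{\Psi}^{-1}
    \end{pmatrix}.\label{XAV}
\end{align}
Thus $\XX$ has dimension $p=p_1+p_2$ and the positive definite diffusion matrix
\begin{align}
    \Sig_0=\mathbf{A}\mathbf{S}\mathbf{S}^{\top}\mathbf{A}^{\top}.\label{Sigma}
\end{align}
It is observed at the times $t_i^n=ih_n$, $0\leq i\leq n$, where $h_n=T/n$ and $T>0$ is fixed.

Next, we describe the candidates. In Model $m\in\{1,\dots,M\}$, the loading matrices and the $\mathbf{S}_j$ depend on a parameter $\theta_m$, which ranges over a compact convex set $\Theta_m\subset\mathbb{R}^{q_m}$ with non-empty interior. Formula (\ref{Sigma}) then defines a positive definite matrix $\Sig_m(\theta_m)$, which is taken to be a $C^2$ function on $\Theta_m$. Model $m$ is called correctly specified if $\Sig_m(\theta_{m,0})=\Sig_0$ for some $\theta_{m,0}\in\Theta_m$.

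The Bayesian information criterion (BIC) is due to Schwarz \cite{Schwarz}. For independent data, Haughton \cite{Haughton} established the underlying expansion and the consistency of BIC in curved exponential families, and Huang \cite{Huang} studied BIC in SEM. Eguchi and Masuda \cite{EM} introduced the quasi-BIC (QBIC) for locally asymptotically quadratic models; see also \cite{EM2026} for general conditions under which such an expansion holds.

For the SEM above, Kusano and Uchida \cite{KU} proved three theorems: an expansion of the marginal quasi-log likelihood up to $o_p(1)$, and the consistency of two QBICs against larger nested models and against misspecified models. For the expansion, they take from \cite{KUAIC} a polynomial type large deviation inequality in the sense of Yoshida \cite{Yoshida}, sum it over spherical shells, and apply Theorem 3.7 of \cite{EM}. For nested models, they use the asymptotic normality of both estimators and a Taylor expansion along the embedding. Their later work on jump-diffusions \cite{KU2026} gives an expansion up to $O_p(1)$ and keeps the nesting assumption.

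Laplace approximations that avoid the large deviation inequality are known. Jasra, Kamatani and Masuda \cite[Appendix A]{JKM} restrict to a good event and split the integral at a shrinking ball. Inside the ball they use a third-order expansion, a Gaussian bound and subsequences, and outside it they use a uniform law of large numbers with a rate. Miller \cite[Theorem 4]{Miller} treats a fixed prior by dominated convergence, given a cubic bound on the remainder near the maximizer and a separation condition away from it. These arguments apply to many more models than ours. In both, the neighborhood of the optimal parameter and its complement need separate estimates.

Here one estimate is enough. As in Haughton's setting, the quasi-log likelihood $\HH_{m,n}$ is an affine function of a single statistic. From this we obtain
\begin{align}
    2\bigl\{\HH_{m,n}(\theta_m)-\HH_n^0\bigr\}\leq n\YY_m(\theta_m)+R_{m,n}\quad\text{for all }\theta_m\in\Theta_m,\qquad R_{m,n}=O_p(1),\label{intro}
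\end{align}
where $\HH_n^0$ is the quasi-log likelihood of $\Sig_0$ and $-\YY_m$ is a Kullback--Leibler divergence. The exponential of (\ref{intro}) is a Gaussian bound for the entire integrand, so the expansion follows by dominated convergence. Since $\HH_n^0$ is common to all models, the maximum of (\ref{intro}) over $\theta_m$ gives consistency.

The individual devices are classical. Centering at the maximizer and applying dominated convergence is Laplace's method, as in \cite{Miller}. Absorbing a linear noise term into a quadratic one is the usual treatment of the basic inequality in M-estimation; see van de Geer \cite{vdG}. Gassiat \cite{Gassiat} used likelihood ratio bounds that need no identifiability to estimate the order of a model. Our contribution is the observation that (\ref{intro}) holds globally in this SEM and yields all three theorems of \cite{KU}, under fewer assumptions.

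Section 2 fixes the notation and assumptions, and Section 3 states the theorems. Section 4 gives an example with non-nested models. Section 5 contains all the proofs, which use no result from the works cited above.

\section{Notation and assumptions}
We write $A[B]=\tr(AB^{\top})$, $|A|=A[A]^{1/2}$ and $A^{\otimes 2}=AA^{\top}$ for matrices or vectors. For symmetric $A$, $\vech A$ lists the entries on and below the diagonal, and $A>0$ means that $A$ is positive definite. Square roots of positive definite matrices are the symmetric ones. The gradient and the Hessian are $\partial_{\theta}$ and $\partial_{\theta}^2$. Limits are taken as $n\to\infty$, and $\pto$ is convergence in probability. The data enter through
\begin{align*}
    \QQ=\frac{1}{T}\sum_{i=1}^n\bigl(\XX_{t_i^n}-\XX_{t_{i-1}^n}\bigr)^{\otimes 2}.
\end{align*}
Model $m$ carries a prior density $\pi_{m,n}$ on $\Theta_m$, which may vary with $n$. We use the following conditions, the second of which refers to a correctly specified model.
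\begin{enumerate}
    \item[\textbf{[A]}] The drifts $B_1,\dots,B_4$ are Lipschitz continuous.
    \smallskip
    \item[\textbf{[B]}]
    \begin{enumerate}
        \item[(a)] $\inf_n\pi_{m,n}(\theta_{m,0})>0$ and $\sup_n\sup_{\theta_m\in\Theta_m}\pi_{m,n}(\theta_m)<\infty$.
        \item[(b)] For every $L>0$,
        \begin{align*}
            \sup\Bigl\{\bigl|\pi_{m,n}(\theta_m)-\pi_{m,n}(\theta_{m,0})\bigr|:\theta_m\in\Theta_m,\ \sqrt{n}\,|\theta_m-\theta_{m,0}|<L\Bigr\}\longrightarrow 0.
        \end{align*}
    \end{enumerate}
\end{enumerate}
\begin{remark}
Condition [B] is that of \cite{KU}. Condition [A] of \cite{KU} also requires moment bounds and four derivatives of the drifts, which we do not use. The smoothness of $\Sig_m$ is implicit in \cite{KU}, where Lemma 1 uses three derivatives on $\Theta_m$. It is automatic when $\theta_m$ lists the free entries of the loading and variance matrices.
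\end{remark}

\section{Main results}
The quasi-log likelihood and the marginal quasi-likelihood of \cite{KU} can be written as
\begin{align}
    \HH_{m,n}(\theta_m)&=-\frac{n}{2}\Sig_m(\theta_m)^{-1}[\QQ]-\frac{n}{2}\log\det\Sig_m(\theta_m),\label{H}\\
    h_{m,n}&=\int_{\Theta_m}\exp\bigl\{\HH_{m,n}(\theta_m)\bigr\}\pi_{m,n}(\theta_m)\dd\theta_m.\notag
\end{align}
Let $\hat{\theta}_{m,n}$ be any measurable maximizer of $\HH_{m,n}$ on $\Theta_m$, and put
\begin{align*}
    \II_{m,n}(\theta_m)=-n^{-1}\partial^2_{\theta_m}\HH_{m,n}(\theta_m),\qquad
    J_{m,n}=\bigl\{\II_{m,n}(\hat{\theta}_{m,n})>0\bigr\}.
\end{align*}
For every model, correctly specified or not, let
\begin{align*}
    \YY_m(\theta_m)=-\frac{1}{2}\bigl(\Sig_m(\theta_m)^{-1}-\Sig_0^{-1}\bigr)[\Sig_0]-\frac{1}{2}\log\frac{\det\Sig_m(\theta_m)}{\det\Sig_0}.
\end{align*}
The identifiability condition of \cite{KU} for a correctly specified model is the following.
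\begin{enumerate}
    \item[\textbf{[C1]}]
    \begin{enumerate}
        \item[(a)] For some $\chi>0$, $\YY_m(\theta_m)\leq-\chi|\theta_m-\theta_{m,0}|^2$ on $\Theta_m$.
        \item[(b)] The Jacobian matrix $\Delta_{m,0}$ of $\vech\Sig_m$ at $\theta_{m,0}$ satisfies $\rank\Delta_{m,0}=q_m$.
    \end{enumerate}
\end{enumerate}
\begin{theorem}\label{expansion}
Let Model $m$ be correctly specified with $\theta_{m,0}\in\Int(\Theta_m)$, and assume [A], [B] and [C1]. Then $\mathbf{P}(J_{m,n})\to1$,
\begin{align}
    \log\pi_{m,n}(\hat{\theta}_{m,n})=\log\pi_{m,n}(\theta_{m,0})+o_p(1),\label{prior}
\end{align}
and, on $J_{m,n}$,
\begin{align*}
    \log h_{m,n}=\HH_{m,n}(\hat{\theta}_{m,n})+\frac{q_m}{2}\log2\pi-\frac{1}{2}\log\det\bigl\{-\partial^2_{\theta_m}\HH_{m,n}(\hat{\theta}_{m,n})\bigr\}+\log\pi_{m,n}(\hat{\theta}_{m,n})+o_p(1).
\end{align*}
\end{theorem}
This expansion motivates the two criteria of \cite{KU},
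\begin{align*}
    \QBIC^{(m)}_{1,n}=-2\HH_{m,n}(\hat{\theta}_{m,n})+\log\det\bigl(n\tilde{\II}_{m,n}\bigr),\qquad
    \QBIC^{(m)}_{2,n}=-2\HH_{m,n}(\hat{\theta}_{m,n})+q_m\log n,
\end{align*}
where $\tilde{\II}_{m,n}$ equals $\II_{m,n}(\hat{\theta}_{m,n})$ on $J_{m,n}$ and $\mathbb{I}_{q_m}$ elsewhere.

We turn to model selection. Let $\mathfrak{M}$ be the set of indices of the correctly specified models. As in \cite{KU}, suppose that $\mathfrak{M}$ is not empty and that $q_m$ has a unique minimizer $m^*$ on $\mathfrak{M}$. For a misspecified model, [C1] is replaced by the next condition. It is stated in \cite{KU} for a function $\HH_{m,0}$ that differs from $\YY_m$ by a constant.
\begin{enumerate}
    \item[\textbf{[C2]}]
    \begin{enumerate}
        \item[(a)] $\YY_m$ has a unique maximizer $\bar{\theta}_m$ on $\Theta_m$.
        \item[(b)] The matrix $\bar{\II}_m=-\partial^2_{\theta_m}\YY_m(\bar{\theta}_m)$ is positive definite.
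    \end{enumerate}
\end{enumerate}
The consistency of the $k$-th criterion against Model $m$ means that
\begin{align}
    \mathbf{P}\Bigl(\QBIC^{(m^*)}_{k,n}<\QBIC^{(m)}_{k,n}\Bigr)\longrightarrow1.\label{cons}
\end{align}
\begin{theorem}\label{correct}
Assume [A], and let $m\in\mathfrak{M}\setminus\{m^*\}$. Then (\ref{cons}) holds for $k=2$. If Model $m$ satisfies [C1], it also holds for $k=1$.
\end{theorem}
\begin{theorem}\label{wrong}
Assume [A], and let $m\notin\mathfrak{M}$. Then (\ref{cons}) holds for $k=2$. If Model $m$ satisfies [C2], it also holds for $k=1$.
\end{theorem}
\begin{remark}
Theorems \ref{expansion}--\ref{wrong} contain Theorems 1--3 of \cite{KU}, respectively. In \cite{KU}, (\ref{prior}) is a hypothesis, Theorem 2 requires Model $m^*$ to be nested in Model $m$, and [C1] or [C2] is assumed for $k=2$ as well.
\end{remark}

\section{Example}
Simulations for nested models are reported in \cite{KU}. The following small example shows what Theorem \ref{correct} adds.

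\subsection{True model}
Take $p_1=p_2=k_1=k_2=1$ and $\mathbf{B}=0$, and let the other loadings and all the $\mathbf{S}_j$ equal $1$. Then $\Sig_0=\left(\begin{smallmatrix}2&1\\1&3\end{smallmatrix}\right)$.

\subsection{Parametric models}
Model 1 frees $\mathbf{\Gamma}$, Model 2 frees $(\mathbf{S}_2^2,\mathbf{S}_3^2)$, and Model 3 frees $(\mathbf{S}_3^2,\mathbf{S}_4^2)$. Every free parameter ranges over $[1/2,2]$, and
\begin{align*}
    \Sig_1(a)=\begin{pmatrix}2&a\\a&2+a^2\end{pmatrix},\quad
    \Sig_2(a,b)=\begin{pmatrix}1+a&1\\1&2+b\end{pmatrix},\quad
    \Sig_3(a,b)=\begin{pmatrix}2&1\\1&1+a+b\end{pmatrix}.
\end{align*}
All three models are correctly specified, and $m^*=1$. Only Model 1 can vary the off-diagonal entry, so it is nested in neither of the others. Moreover, Model 3 is not identifiable. By Theorem \ref{correct}, $\QBIC_{2,n}$ nevertheless selects Model 1 with probability tending to one.

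\section{Proof}
We drop the index $m$ while only one model is involved. Let $\HH_n^0$ be the right-hand side of (\ref{H}) with $\Sig_0$ in place of $\Sig_m(\theta_m)$, and define the symmetric matrices
\begin{align*}
    G_n=\sqrt{n}\,\Sig_0^{-1/2}(\QQ-\Sig_0)\Sig_0^{-1/2},\qquad
    D(\theta)=\Sig_0^{1/2}\Sig(\theta)^{-1}\Sig_0^{1/2}-\mathbb{I}_p.
\end{align*}
Note that $\Sig(\theta)^{-1}-\Sig_0^{-1}=\Sig_0^{-1/2}D(\theta)\Sig_0^{-1/2}$. Writing $\QQ=\Sig_0+(\QQ-\Sig_0)$ in (\ref{H}), we obtain the exact identities
\begin{align}
    2\bigl\{\HH_n(\theta)-\HH_n^0\bigr\}&=2n\YY(\theta)-\sqrt{n}\,D(\theta)[G_n],\label{id}\\
    -2\YY(\theta)&=\tr D(\theta)-\log\det\bigl(\mathbb{I}_p+D(\theta)\bigr).\label{YD}
\end{align}
The first lemma is all that we need to know about the process $\XX$.
\begin{lemma}\label{tight}
Under [A], $G_n=O_p(1)$.
\end{lemma}
\begin{proof}
By (\ref{sde}) and (\ref{XAV}), $\XX_{t_i^n}-\XX_{t_{i-1}^n}=a_i+w_i$, where $w_i=\mathbf{A}\mathbf{S}(W_{t_i^n}-W_{t_{i-1}^n})$ and $a_i$ is the integral over $[t_{i-1}^n,t_i^n]$ of a process $b$ with continuous paths. The vectors $h_n^{-1/2}w_i$ are independent with law $N_p(0,\Sig_0)$, so Chebyshev's inequality gives $T^{-1}\sum_iw_i^{\otimes2}=\Sig_0+O_p(n^{-1/2})$. In particular, $\sum_i|w_i|^2=O_p(1)$. Also $\sum_i|a_i|^2\leq nh_n^2\sup_{t\leq T}|b_t|^2=O_p(n^{-1})$. By the Cauchy--Schwarz inequality,
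\[
    \Bigl|T\QQ-\sum_iw_i^{\otimes2}\Bigr|\leq\sum_i|a_i|^2+2\Bigl(\sum_i|a_i|^2\Bigr)^{1/2}\Bigl(\sum_i|w_i|^2\Bigr)^{1/2}=O_p(n^{-1/2}).\qedhere
\]
\end{proof}
Put $\kappa=1+\max_{\theta\in\Theta}|D(\theta)|$ and $R_n=\kappa|G_n|^2$, so that $0\leq R_n=O_p(1)$ under [A]. The next lemma is the inequality (\ref{intro}).
\begin{lemma}\label{key}
In every model, for all $n$ and all $\theta\in\Theta$,
\begin{align}
    \YY(\theta)&\leq-\frac{|D(\theta)|^2}{4\kappa},\label{quad}\\
    2\bigl\{\HH_n(\theta)-\HH_n^0\bigr\}&\leq n\YY(\theta)+R_n.\label{main}
\end{align}
\end{lemma}
\begin{proof}
The eigenvalues $x_1,\dots,x_p$ of $D(\theta)$ lie in $(-1,\kappa-1]$. Hence (\ref{YD}) gives
\begin{align*}
    -2\YY(\theta)=\sum_{j=1}^p\bigl\{x_j-\log(1+x_j)\bigr\}=\sum_{j=1}^px_j^2\int_0^1\frac{s\,\dd s}{1+sx_j}\geq\frac{|D(\theta)|^2}{2\kappa},
\end{align*}
which is (\ref{quad}). Therefore
\begin{align*}
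    -\sqrt{n}\,D(\theta)[G_n]\leq\frac{n|D(\theta)|^2}{4\kappa}+\kappa|G_n|^2\leq-n\YY(\theta)+R_n.
\end{align*}
Inserting this in (\ref{id}) proves (\ref{main}).
\end{proof}
It remains to control the Hessian, which appears in Theorem \ref{expansion} and in $\QBIC_{1,n}$. Since $D$ is $C^2$ on the compact set $\Theta$, (\ref{id}) and Lemma \ref{tight} show that, in every model,
\begin{align}
    \sup_{\theta\in\Theta}\bigl|n^{-1}\{\HH_n(\theta)-\HH_n^0\}-\YY(\theta)\bigr|\pto0,\qquad
    \sup_{\theta\in\Theta}\bigl|\II_n(\theta)+\partial^2_{\theta}\YY(\theta)\bigr|\pto0.\label{unif}
\end{align}
\begin{lemma}\label{hess}
Condition [C1] implies [C2] with $\bar{\theta}=\theta_0$. Under [A] and [C2], for every $r\geq0$,
\begin{align}
    \sup\Bigl\{\bigl|\II_n(\theta)-\bar{\II}\bigr|:\theta\in\Theta,\ \sqrt{n}\,|\theta-\hat{\theta}_n|\leq r\Bigr\}\pto0.\label{Iconv}
\end{align}
In particular, $\mathbf{P}(J_n)\to1$ and $\log\det\tilde{\II}_n\pto\log\det\bar{\II}$.
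\end{lemma}
\begin{proof}
Assume [C1]. As $\YY(\theta_0)=0$, part (a) makes $\theta_0$ the only maximizer of $\YY$. The right-hand side of (\ref{YD}) is a smooth function of $D$ of the form $|D|^2/2+O(|D|^3)$, and $D(\theta_0)=0$. With $\partial_v$ denoting the derivative in a direction $v\neq0$, the chain rule gives
\begin{align*}
    v^{\top}\bar{\II}v=\frac{1}{2}\bigl|\partial_vD(\theta_0)\bigr|^2=\frac{1}{2}\bigl|\Sig_0^{-1/2}\,\partial_v\Sig(\theta_0)\,\Sig_0^{-1/2}\bigr|^2.
\end{align*}
This is positive because $\vech\partial_v\Sig(\theta_0)=\Delta_0v\neq0$ by part (b). So [C2] holds.

Now assume [A] and [C2]. From $\HH_n(\hat{\theta}_n)\geq\HH_n(\bar{\theta})$ and the first limit in (\ref{unif}), we get $\YY(\hat{\theta}_n)\pto\YY(\bar{\theta})$. By compactness and [C2] (a), $\YY(\bar{\theta})-\YY$ is bounded away from zero outside each neighborhood of $\bar{\theta}$, so $\hat{\theta}_n\pto\bar{\theta}$. The second limit in (\ref{unif}) and the continuity of $\partial^2_{\theta}\YY$ now give (\ref{Iconv}). For the last assertion, take $r=0$ and use $\bar{\II}>0$.
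\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{expansion}}]
We have $\HH_n(\hat{\theta}_n)\geq\HH_n(\theta_0)=\HH_n^0$. Thus (\ref{main}) and [C1] (a), applied at any $\theta\in\Theta$ and at $\hat{\theta}_n$, give
\begin{align*}
    2\bigl\{\HH_n(\theta)-\HH_n(\hat{\theta}_n)\bigr\}\leq R_n-\chi n|\theta-\theta_0|^2,\qquad
    0\leq R_n-\chi n|\hat{\theta}_n-\theta_0|^2.
\end{align*}
The second inequality shows that $\sqrt{n}(\hat{\theta}_n-\theta_0)=O_p(1)$. Adding the two and using $|x|^2+|y|^2\geq|x-y|^2/2$, we find
\begin{align}
    \HH_n(\theta)-\HH_n(\hat{\theta}_n)\leq R_n-\frac{\chi n}{4}|\theta-\hat{\theta}_n|^2\qquad(\theta\in\Theta).\label{envelope}
\end{align}
For $u\in\mathbb{R}^q$, write $\theta_n(u)=\hat{\theta}_n+n^{-1/2}u$ and
\begin{align*}
    \ZZ_n(u)=\exp\bigl\{\HH_n(\theta_n(u))-\HH_n(\hat{\theta}_n)\bigr\}\frac{\pi_n(\theta_n(u))}{\pi_n(\theta_0)},\qquad
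    \ZZ(u)=\exp\Bigl(-\frac{1}{2}u^{\top}\bar{\II}u\Bigr),
\end{align*}
with $\ZZ_n(u)=0$ when $\theta_n(u)\notin\Theta$.

Fix $u$. Then $\sqrt{n}(\theta_n(u)-\theta_0)=O_p(1)$. With probability tending to one, both $\hat{\theta}_n$ and $\theta_n(u)$ lie in $\Int(\Theta)$. In that case $\partial_{\theta}\HH_n(\hat{\theta}_n)=0$, and by Taylor's formula the exponent in $\ZZ_n(u)$ equals $-u^{\top}\II_n(\theta')u/2$ for some $\theta'$ on the segment between these two points. By (\ref{Iconv}) with $r=|u|$, the exponent tends in probability to $-u^{\top}\bar{\II}u/2$. By [B] and the tightness of $\sqrt{n}(\theta_n(u)-\theta_0)$, we also have $\pi_n(\theta_n(u))/\pi_n(\theta_0)\pto1$, and the case $u=0$ is (\ref{prior}). Hence $\ZZ_n(u)\pto\ZZ(u)$.

By (\ref{envelope}) and [B] (a), there is a constant $C$ such that
\begin{align*}
    e^{-R_n}\bigl|\ZZ_n(u)-\ZZ(u)\bigr|\leq Ce^{-\chi|u|^2/4}+\ZZ(u)
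\end{align*}
for all $n$ and $u$. The right-hand side is non-random and integrable. Fubini's theorem and dominated convergence, first for the expectation and then for the integral, yield
\begin{align*}
    \mathbf{E}\biggl[e^{-R_n}\int_{\mathbb{R}^q}\bigl|\ZZ_n(u)-\ZZ(u)\bigr|\dd u\biggr]=\int_{\mathbb{R}^q}\mathbf{E}\Bigl[e^{-R_n}\bigl|\ZZ_n(u)-\ZZ(u)\bigr|\Bigr]\dd u\longrightarrow0.
\end{align*}
Since $e^{R_n}=O_p(1)$, the substitution $\theta=\theta_n(u)$ gives
\begin{align*}
    \frac{n^{q/2}}{e^{\HH_n(\hat{\theta}_n)}\pi_n(\theta_0)}\int_{\Theta}e^{\HH_n(\theta)}\pi_n(\theta)\dd\theta
    =\int_{\mathbb{R}^q}\ZZ_n(u)\dd u\pto\int_{\mathbb{R}^q}\ZZ(u)\dd u=\frac{(2\pi)^{q/2}}{(\det\bar{\II})^{1/2}}.
\end{align*}
By Lemma \ref{hess}, $\mathbf{P}(J_n)\to1$ and $\log\det\{-\partial^2_{\theta}\HH_n(\hat{\theta}_n)\}=q\log n+\log\det\bar{\II}+o_p(1)$ on $J_n$. Taking logarithms in the last display and using (\ref{prior}), we obtain the expansion.
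\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{correct} and \ref{wrong}}]
Let $m\neq m^*$ and $d_m=-\max_{\Theta_m}\YY_m\geq0$. Combining $\HH_{m^*,n}(\hat{\theta}_{m^*,n})\geq\HH_{m^*,n}(\theta_{m^*,0})=\HH_n^0$ with (\ref{main}) for Model $m$, we get
\begin{align}
    \QBIC^{(m)}_{2,n}-\QBIC^{(m^*)}_{2,n}\geq nd_m+(q_m-q_{m^*})\log n-R_{m,n}.\label{gap}
\end{align}
If $m\in\mathfrak{M}$, then $q_m>q_{m^*}$. If $m\notin\mathfrak{M}$, then $D_m$ has no zero on the compact set $\Theta_m$, and $d_m>0$ by (\ref{quad}). In both cases the right-hand side of (\ref{gap}) tends to $+\infty$ in probability. This proves (\ref{cons}) for $k=2$.

Passing to $\QBIC_{1,n}$ adds $\log\det\tilde{\II}_{m,n}-\log\det\tilde{\II}_{m^*,n}$ to the left-hand side of (\ref{gap}). If Model $m$ satisfies [C1] or [C2], then $\log\det\tilde{\II}_{m,n}=O_p(1)$ by Lemma \ref{hess}. Moreover, (\ref{unif}) gives
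\begin{align*}
    \log\det\tilde{\II}_{m^*,n}\leq q_{m^*}\log\Bigl(1+\sup_{\Theta_{m^*}}|\II_{m^*,n}|\Bigr)=O_p(1).
\end{align*}
So the difference still tends to $+\infty$ in probability, which proves (\ref{cons}) for $k=1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{EM} Eguchi, S. and Masuda, H. (2018). Schwarz type model comparison for LAQ models. \textit{Bernoulli}, \textbf{24}, 2278--2327.
\bibitem{EM2026} Eguchi, S. and Masuda, H. (2026). Robustified Gaussian quasi-BIC for volatility. arXiv:2603.29463.
\bibitem{Gassiat} Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, \textbf{38}, 897--906.
\bibitem{Haughton} Haughton, D. M. A. (1988). On the choice of a model to fit data from an exponential family. \textit{The Annals of Statistics}, \textbf{16}, 342--355.
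\bibitem{Huang} Huang, P. H. (2017). Asymptotics of AIC, BIC, and RMSEA for model selection in structural equation modeling. \textit{Psychometrika}, \textbf{82}, 407--426.
\bibitem{JKM} Jasra, A., Kamatani, K. and Masuda, H. (2019). Bayesian inference for stable L\'evy-driven stochastic differential equations with high-frequency data. \textit{Scandinavian Journal of Statistics}, \textbf{46}, 545--574. arXiv:1707.08788.
\bibitem{KUAIC} Kusano, S. and Uchida, M. (2024). Quasi-Akaike information criterion of structural equation modeling with latent variables for diffusion processes. arXiv:2402.08959.
\bibitem{KU} Kusano, S. and Uchida, M. (2024). QBIC of SEM for diffusion processes from discrete observations. arXiv:2407.01040.
\bibitem{KU2026} Kusano, S. and Uchida, M. (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.
\bibitem{Miller} Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \textit{Journal of Machine Learning Research}, \textbf{22}. arXiv:1907.09611.
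\bibitem{Schwarz} Schwarz, G. (1978). Estimating the dimension of a model. \textit{The Annals of Statistics}, \textbf{6}, 461--464.
\bibitem{vdG} van de Geer, S. (2000). \textit{Empirical Processes in M-Estimation}. Cambridge University Press.
\bibitem{Yoshida} Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \textit{Annals of the Institute of Statistical Mathematics}, \textbf{63}, 431--479.
\end{thebibliography}
\end{document}
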